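# Fair Insurance Pricing under Competition: Only Pairwise Rules Survive

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness rule makes some policyholders subsidize others. The subsidy lasts only while no rival can attract those who pay it and leave behind those who receive it. We determine which rules withstand this pressure when all insurers obey the same rule and customers buy at the lowest quote. A convex rule that permits flat premiums has a fair and solvent competitive outcome for every profile of expected losses **if and only if it is pairwise**, meaning that each of its constraints caps one premium in terms of one other. This holds even when insurers may randomize. Without convexity, pairwise rules are exactly those with a unique deterministic fair outcome in every market. As a consequence, the $\alpha$-fairness of Zhang, Liu and Shi (2026) is the only scale-invariant, symmetric, within-class rule with these properties, while a mandate of equal average quotes across groups has no effect on the premiums paid. We also identify the premium that competition selects. Under ratio constraints it minimizes the Poisson deviance, and it stays solvent against all compliant rivals. Under $\alpha$-fairness it moves every policyholder monotonically from the actuarial to the solidarity premium.

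## 1 Introduction

Regulators can limit risk differentiation in many ways. They can cap the ratio between two premiums, require equal average premiums across groups, or bound discounts and surcharges relative to the average. Each rule is a compromise between charging people their expected loss and sharing losses among them.

Zhang, Liu and Shi (2026) study one such compromise. They call a tariff $\alpha$-fair if the lowest premium in each risk class is at least $\alpha$ times the highest. Their $\alpha$-Fair Individual Solvent Premium ($\alpha$-FISP) minimizes squared error subject to this rule and to solvency in each class. They stress that a fair premium must also pay the claims.

That solvency calculation takes the portfolio as fixed. In a market, the portfolio depends on the rivals' prices, and two things can go wrong. Each insurer may specialize, so that all quoted tariffs are fair while the premiums actually paid are not. Or a compliant rival may take the profitable customers and leave the incumbent insolvent. A regulator who does not know the expected losses therefore needs an answer to an earlier question: *which fairness rules can a competitive market deliver?*

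We answer it with an exact characterization. The rules that work are the pairwise ones, a nonlinear form of individual fairness. Under a pairwise rule, an insurer that undercuts the premium of a subsidy payer must also undercut the premium of the recipient. If the insurer has a choice of whose premium to lower, the subsidy breaks down in some market. Most of our work goes into showing that neither randomized pricing nor a non-convex rule gives a determinate way around this.

## 2 Related Work

### 2.1 Fairness in Machine Learning

Individual fairness is due to Dwork et al. (2012). Dwork and Ilvento (2019) show that fairness can be lost under composition, and Gradwohl, Shapira and Tennenholtz (2025) quantify the loss when several lenders use fair classifiers. These papers examine particular criteria for given classifiers. Pricing under particular difference, ratio or Lipschitz constraints has been studied for a monopolist (Cohen et al., 2022; Das et al., 2022; Xu et al., 2022). In our model the sellers compete and the criterion is the unknown.

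### 2.2 Fairness in Insurance Pricing

Lindholm et al. (2022), Zhang et al. (2026), and Hansen, Weber and Wüthrich (2026) construct fair tariffs without modelling rival insurers. Veiga (2023) and Chatterjee et al. (2024) study how prescribed limits on price differences affect welfare and coverage in competitive markets.

Closest to our question are Donahue and Barocas (2021) and Blier-Wong, Lauzier and Tsanakas (2026), who ask whether a pool keeps its members under prescribed fair premiums. The latter compute the outside subsidy needed when a departing coalition escapes the pricing rule. Here the rule binds every rival, there is no outside subsidy, and we classify the rules. Our equilibrium notion is the free-entry condition of Rothschild and Stiglitz (1976) and Baumol, Panzar and Willig (1982), extended to random prices.

Several tools are borrowed. Sublattices are described by pairwise constraints in Topkis (1976), and convex cones closed under minima are described in Choquet and Deny (1956). We prove the versions that we need. Our transfers between cells are equilibrium flows, as in Galichon, Samuelson and Vernet (2022), and the resulting inequalities resemble the optimality conditions of isotonic regression (Robertson et al., 1988). The fixed-point step in Appendix B.5 adapts Vlasov's (1961) argument for Chebyshev sets. With one cell, uniqueness of the correlated equilibrium price is known (Jann and Schottmüller, 2015).

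### 2.3 Our Contribution

First, we characterize the fairness rules that are compatible with competition and solvency (Theorem 4.2). Second, we show that every such rule has a single competitive premium, and we identify it (Theorem 4.3). Third, we derive $\alpha$-fairness and individual solvency, which Zhang et al. (2026) postulate, from the requirement that the market work (Corollary 4.5 and Proposition 4.6). Finally, we determine when competition can deliver demographic parity (Corollary 4.7).

## 3 Problem Formulation

### 3.1 Preliminaries

Let $\mathcal Z$ be a set of $n$ rating cells. The leading case is $\mathcal Z=\mathcal X\times\mathcal D$, where $x$ is a risk class and $d$ a sensitive attribute. The population shares $p_i>0$ are fixed and sum to one. A **market** is a vector of expected losses $\mu\in(0,\infty)^{\mathcal Z}$. A **tariff** is a vector of premiums $f\in[0,\infty)^{\mathcal Z}$.

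Inequalities, minima $\wedge$ and maxima $\vee$ are coordinatewise, and $g\gg f$ means strict inequality in every cell. A scalar also denotes a flat tariff. We write $\{g<f\}$ for the set of cells with $g_i<f_i$. For $A\subseteq\mathcal Z$, put

$$
\Pi(f;A)=\sum_{i\in A}p_i(f_i-\mu_i),\qquad \Pi(f)=\Pi(f;\mathcal Z),\qquad p(A)=\sum_{i\in A}p_i,\qquad \|v\|=\sum_i p_i|v_i|.
$$

### 3.2 Fairness Rules

**Definition 3.1 (Fairness Rule).** A fairness rule is a closed set $K$ of tariffs with two properties.

- **(R1)** Every flat tariff belongs to $K$.
- **(R2)** Every $f\in K$ is a limit of tariffs $g\in K$ with $g\gg f$. It is also a limit of tariffs $g\in K$ with $g_i<f_i$ whenever $f_i>0$.

Thus full solidarity is legal, and the rule does not fix the price level. A closed convex set satisfying (R1) satisfies (R2) automatically, because it contains $f+s$ for $s\ge0$ and $tf$ for $t\in[0,1]$. The rule may depend on $p$, as group criteria do, but not on $\mu$.

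Two cells lie in the same **block** of $K$ if every tariff in $K$ prices them equally. The rule is **scale invariant** if $tK=K$ for all $t>0$.

**Definition 3.2 (Pairwise Rule).** A fairness rule is pairwise if

$$
K=\{f:\ f_k\le\psi_{ik}(f_i)\ \text{ for all } i\ne k\},
$$

where each $\psi_{ik}:[0,\infty)\to[0,\infty]$ is continuous, nondecreasing, strictly increasing where finite, and satisfies $\psi_{ik}(t)\ge t$.

Examples are **additive bands** $f_k\le f_i+\delta_{ik}$ with $\delta_{ik}\in[0,\infty]$, which express Lipschitz individual fairness, and **ratio bands** $f_i\ge\alpha_{ik}f_k$ with $\alpha_{ik}\in[0,1]$. The $\alpha$-fair rule is the ratio band $f(x,d)\ge\alpha f(x,d')$.

### 3.3 Competition

Insurers sell the same contract, post tariffs in $K$, and accept all applicants. Everyone buys at the lowest quote. The vector of premiums paid therefore lies in $K^\wedge$, the closure of the set of finite minima of members of $K$.

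**Definition 3.3 (Competitive Outcome).** A competitive outcome is a random vector $F$ with values in $K^\wedge$ such that

$$
\mathbb E\,\Pi(F)\ge0, \tag{1}
$$

$$
\mathbb E\,\Pi(g;\{g<F\})\le0\qquad\text{for all }g\in K. \tag{2}
$$

It is **fair** if $F\in K$ almost surely, and **solvent** if $\Pi(F)\ge0$ almost surely.

Condition (1) says that the industry does not lose money on average. Condition (2) says that no compliant entrant can make a profit. The randomness comes from pricing, not from claims. We ask only for solvency of the industry as a whole, which makes the impossibility results stronger.

**Definition 3.4 (Pricing Game).** In the $m$-insurer game, insurer $j$ posts $f^j\in K$. Each cell is split equally among its cheapest insurers, payoffs are profits, and the premiums paid are $F=\min_jf^j$. A correlated equilibrium is a law of $(f^1,\dots,f^m)$ under which no insurer gains in expectation by replacing $f^j$ with a measurable $K$-valued function of $f^j$.

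## 4 Properties of Fair Pricing under Competition

We first show that outcomes always exist and determine when they are fair. We then add solvency, identify the resulting premium, and draw the consequences. All proofs are in Appendix B.

**Proposition 4.1 (Existence and Fairness).** *Let $K$ be a fairness rule.*

*(i) Every market has a competitive outcome.*

*(ii) Every market has a fair competitive outcome if and only if $K$ is closed under $\wedge$.*

*(iii) A convex $K$ is closed under $\wedge$ if and only if it is defined by a family of floors $f_i\ge\sum_{k\ne i}\beta_kf_k-\gamma$ with all $\beta_k\ge0$.*

The outcome in (i) is constructed as a limit of mixed equilibria with many insurers. Our main result follows.

**Theorem 4.2 (Characterization).** *For a fairness rule $K$, the following are equivalent.*

*(a) $K$ is pairwise.*

*(b) Every market has exactly one competitive outcome that is deterministic and fair.*

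*(c) In every market, some $f\in K$ breaks even and remains solvent on the customers it keeps against any compliant rival. That is, $\Pi(f)=0$ and $\Pi(f;\{f<g\})\ge0$ for all $g\in K$.*

*If $K$ is convex, these are also equivalent to each of the following.*

*(d) Every market has a competitive outcome, possibly random, that is fair and solvent.*

*(e) Every market has, for some $m\ge2$, a pure Nash equilibrium of the $m$-insurer game with $F\in K$.*

**Remark.** Convex rules thus fall into three classes. Under a pairwise rule, fairness and solvency always hold. Under any other system of floors, the premiums paid are always fair, but in some market every outcome is insolvent with positive probability. Under all remaining rules, there is a market whose only outcome is the actuarial premium, and that premium violates the rule. Appendix A.1 illustrates the last two classes. Appendix A.2 shows that convexity is needed for (d), and that uniqueness is needed in (b).

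**Theorem 4.3 (The Competitive Premium).** *Let $K$ be pairwise. In every market there is a tariff $f^*=f^*(\mu)\in K$ with $\Pi(f^*)=0$ and the following properties.*

*(i) It is the only competitive outcome.*

*(ii) An insurer that posts $f^*$ has nonnegative profit, whatever compliant tariffs its rivals post.*

*(iii) For every $m\ge2$, it is a Nash equilibrium for all insurers to post $f^*$. Every correlated equilibrium with bounded $F$ has $F=f^*$ almost surely.*

*(iv) For any two markets, $\|f^*(\mu)-f^*(\nu)\|\le\|\mu-\nu\|$.*

*(v) For ratio bands, $f^*$ is the unique minimizer over $K$ of the Poisson loss $\sum_ip_i(f_i-\mu_i\log f_i)$. For additive bands, it is the unique minimizer of the squared loss $\sum_ip_i(f_i-\mu_i)^2$.*

**Remark.** Part (ii) is a solvency guarantee that holds after rivals have selected their customers. Part (iv) says that errors in estimating $\mu$ are never amplified. Part (v) says that the form of the rule determines the loss function, with no assumption on the distribution of claims. Some restriction such as boundedness is needed in (iii) even for one cell (Baye and Morgan, 1999).

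When a convex rule fails, the profit available to a rival is of the same order as the subsidy itself.

**Proposition 4.4 (Size of the Failure).** *Let $K$ be convex and not pairwise. There is a market $\mu\notin K$ in which every $h\in K$ with $\Pi(h)\ge0$ satisfies*

$$
\sup_{g\in K}\Pi(g;\{g<h\})\ge\tfrac14\|h-\mu\|.
$$

For the next three results, let $\mathcal Z=\mathcal X\times\mathcal D$. Write $\mu_d(x)$ for the actuarial premium, $p_{d|x}$ for the shares within a class, and $\bar\mu(x)=\sum_dp_{d|x}\mu_d(x)$ for the solidarity premium.

**Corollary 4.5 (Characterization of $\alpha$-Fairness).** *Let $K$ be a scale-invariant fairness rule that contains every tariff depending only on $x$. Suppose that $K$ is invariant under relabeling $\mathcal D$ within any class. Then (a)–(c) hold if and only if, for some $\alpha:\mathcal X\to[0,1]$,*

$$
K=\{f:\ f(x,d)\ge\alpha(x)f(x,d')\ \text{ for all }x,d,d'\}.
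$$

**Proposition 4.6 (The Competitive Continuum).** *Let $K$ be the $\alpha$-fair rule, and fix $x$. If $\min_d\mu_d(x)\ge\alpha\max_d\mu_d(x)$, then $f^*(x,d)=\mu_d(x)$. Otherwise,*

$$
f^*(x,d)=\min\{M,\max\{\alpha M,\mu_d(x)\}\},
$$

*where $M$ is the unique solution of*

$$
\sum_dp_{d|x}\,(\alpha M-\mu_d(x))_+=\sum_dp_{d|x}\,(\mu_d(x)-M)_+. \tag{3}
$$

*Each class breaks even exactly. As $\alpha$ goes from $0$ to $1$, each $f^*(x,d)$ moves monotonically from $\mu_d(x)$ to $\bar\mu(x)$.*

*In contrast, if $0<\alpha<1$ and $\mu\notin K$, then $\alpha$-FISP has strictly positive profit and is not a competitive outcome.*

**Remark.** Zhang et al. (2026) find that $\alpha$-FISP can charge a low risk more than full solidarity would. Their sufficient condition against this requires a two-cluster solution and a bound on the low-risk mass. The competitive premium never has this defect.

**Corollary 4.7 (Demographic Parity).**

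*(i) Suppose that $|\mathcal X|\ge2$ and that the fairness rule $K$ contains every tariff whose mean is the same in all groups $d$. Then in every market the only competitive outcome is $\mu$.*

*(ii) Let $K$ be a convex or scale-invariant fairness rule. Every market has a competitive outcome whose group means are almost surely equal if and only if the block of a policyholder is independent of the sensitive attribute.*

**Remark.** By (i), a mandate of equal or nearly equal average quotes changes nothing. By (ii), a regulator who wants parity in the premiums paid, even in the mean, must in effect prescribe one classification for all insurers that is independent of the sensitive attribute.

Finally, we allow lapses and hidden risk within cells. Let $\pi_i(t)$ be the profit from serving cell $i$ at premium $t$, and use $\Pi(f;A)=\sum_{i\in A}\pi_i(f_i)$ in Definition 3.3.

**Proposition 4.8 (Price-Sensitive Demand).** *Let $K$ be pairwise. Suppose that, for some $b>0$, each $\pi_i$ is continuous and strictly increasing on $[0,b]$, with $\pi_i(0)<0<\pi_i(b)$. Then there is $f^*\in K$ with $\Pi(f^*)=0$ for which Theorem 4.3(i) and (ii) hold.*

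Appendix A.3 shows that some restriction on demand is necessary.

## 5 Numerical Illustration

We revisit the two-group example in Appendix A of Zhang et al. (2026). Expected losses are $10$ and $100$, with shares $0.9$ and $0.1$, so the solidarity premium is $19$. For $\alpha\ge0.1$, both tariffs have the form $(\alpha M,M)$. For $\alpha$-FISP, $M=(9\alpha+10)/(0.9\alpha^2+0.1)$. For the competitive premium, $M=19/(0.9\alpha+0.1)$.

| $\alpha$ | $\alpha$-FISP | Its profit | Competitive premium |
|---|---|---|---|
| 0.1 | (10.00, 100.00) | 0.00 | (10.00, 100.00) |
| 0.2 | (17.35, 86.76) | 5.29 | (13.57, 67.86) |
| 0.5 | (22.31, 44.62) | 5.54 | (17.27, 34.55) |
| 0.8 | (20.36, 25.44) | 1.86 | (18.54, 23.17) |
| 1.0 | (19.00, 19.00) | 0.00 | (19.00, 19.00) |

At $\alpha=0.5$, the squared-error tariff collects about 29% more than expected claims. The competitive tariff obeys the same rule, is solvent, and is cheaper for both groups.

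## 6 Conclusion

Competition leaves a regulator little choice about the form of a fairness rule. Among convex rules, only pairwise ones keep premiums fair and insurers solvent whatever the expected losses are. Under natural symmetry requirements, the only remaining choice is $\alpha$.

These conclusions concern rules on quoted tariffs, a standard contract, choice by price, and no transfers between insurers. Criteria that depend on the true losses, such as calibration, are outside the model. The necessity proof covers random outcomes under free entry and pure equilibria with a fixed number of insurers. It does not cover mixed equilibria when entry is barred.

## References

- Baumol, W., Panzar, J., and Willig, R. (1982). *Contestable Markets and the Theory of Industry Structure.* Harcourt Brace Jovanovich.
- Baye, M., and Morgan, J. (1999). A folk theorem for one-shot Bertrand games. *Economics Letters* 65.
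- Blier-Wong, C., Lauzier, J.-G., and Tsanakas, A. (2026). The price of solidarity in transferable-utility games. arXiv:2612.33234.
- Chatterjee, I., Hao, M., Tapadar, P., and Thomas, R. G. (2024). Can price collars increase insurance loss coverage? *Insurance: Mathematics and Economics* 116.
- Choquet, G., and Deny, J. (1956). Ensembles semi-réticulés et ensembles réticulés de fonctions continues. *J. Math. Pures Appl.*
- Cohen, M., Elmachtoub, A., and Lei, X. (2022). Price discrimination with fairness constraints. *Management Science* 68.
- Das, S., Dhamal, S., Ghalme, G., Jain, S., and Gujar, S. (2022). Individual fairness in feature-based pricing for monopoly markets. arXiv:2202.12844.
- Donahue, K., and Barocas, S. (2021). Better together? How externalities of size complicate notions of solidarity and actuarial fairness. *FAccT.*
- Dwork, C., Hardt, M., Pitassi, T., Reingold, O., and Zemel, R. (2012). Fairness through awareness. *ITCS.*
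- Dwork, C., and Ilvento, C. (2019). Fairness under composition. *ITCS.*
- Galichon, A., Samuelson, L., and Vernet, L. (2022). The existence of equilibrium flows. Preprint.
- Gradwohl, R., Shapira, E., and Tennenholtz, M. (2025). Fairness under competition. arXiv:2505.16291.
- Hansen, W., Weber, S., and Wüthrich, M. (2026). Risk adequacy and anti-discrimination in insurance pricing: classification, aggregation, and transfers. arXiv:2610.32614.
- Jann, O., and Schottmüller, C. (2015). Correlated equilibria in homogeneous good Bertrand competition. *J. Math. Econ.* 57.
- Lindholm, M., Richman, R., Tsanakas, A., and Wüthrich, M. (2022). Discrimination-free insurance pricing. *ASTIN Bulletin* 52.
- Nash, J. (1951). Non-cooperative games. *Annals of Mathematics* 54.
- Robertson, T., Wright, F., and Dykstra, R. (1988). *Order Restricted Statistical Inference.* Wiley.
- Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.
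- Rothschild, M., and Stiglitz, J. (1976). Equilibrium in competitive insurance markets. *Quarterly Journal of Economics* 90.
- Topkis, D. (1976). The structure of sublattices of the product of $n$ lattices. *Pacific J. Math.* 65.
- Veiga, A. (2023). Price discrimination in selection markets. *Review of Economics and Statistics.*
- Vlasov, L. P. (1961). Chebyshev sets in Banach spaces. *Soviet Math. Doklady* 2.
- Xu, R., et al. (2022). Regulatory instruments for fair personalized pricing. arXiv:2202.04245.
- Zhang, T., Liu, X., and Shi, P. (2026). $\alpha$-Fair insurance pricing: a fairness continuum. arXiv:2606.14898.

## Appendix A: Deferred Examples

### A.1 Rules Relative to the Average

Take three cells of equal size. The rule "no quote below $3/5$ of the average" is a system of floors. It contains $(1,1,3)$ and $(1,3,1)$ but not their maximum, so it is not pairwise. It always delivers fairness, but not always solvency.

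The rule "no quote above $3/2$ of the average" contains $(3,2,1)$ and $(3,1,2)$ but not their minimum. In the market $(3,1,1)$, everyone pays the actuarial premium, by Lemma B.1.

### A.2 A Non-Convex Rule

With three cells, let $K$ consist of the tariffs whose minimum is attained at least twice. This fairness rule contains $(1,1,2)$ and $(1,2,1)$ but not their maximum, so it is not pairwise.

Nevertheless, every market has a deterministic fair outcome. Among sets of at least two cells, let $S$ have the least average loss $c$. Charge $c$ on $S$, and charge $\mu_k$ in the remaining cell $k$, if there is one. Minimality gives $\mu_k\ge c$, so this tariff lies in $K$, and it breaks even. For any $g\in K$, the set $\{g<c\}$ is empty or has at least two cells, so $g$ makes no profit on it. Any other cell that $g$ wins is priced below its expected loss.

### A.3 Very Elastic Demand

Take one class with three cells and $\alpha=1/2$. Let $\pi_1(t)=(t-1)q(t)$, $\pi_2(t)=t-1$ and $\pi_3(t)=t-11$. Here $q=5/4$ on $[0,3]$, $q=0$ on $[3.1,\infty)$, and $q$ is linear in between. Note that $\pi_1\le2.5$.

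Suppose that $f$ is a deterministic outcome, and put $L=f_3/2$, so that $L\le f_1,f_2\le4L$. Solvency forces $L\ge1$. The entrants $(t,t,2t)$ with $t\downarrow L$ force $f_2=L$, and also $f_1=L$ if $L<3.1$. Total profit is therefore $\pi_1(L)+3L-12$, so $L\ge4$. The entrant $(3,3.9,6)$ then wins every cell and earns $0.4$. Hence no deterministic outcome exists.

## Appendix B: Deferred Proofs

### B.1 Preliminary Lemmas

By (R2), strictly positive tariffs are dense in $K$. It therefore suffices to check closure under $\wedge$ or $\vee$ on such tariffs.

**Lemma B.1.** *Let $F$ be a competitive outcome.*

*(i) If $g\in K$ and $g\ge\mu$, then $F\le g$ almost surely.*

*(ii) If $\mu$ is a finite minimum of members of $K$, then $\mu$ is the only competitive outcome.*

*(iii) If $F$ is deterministic and fair, then $\Pi(F)=0$.*

*Proof.* (i) An entrant $g'\gg g$ has a positive margin in every cell. By (2), it almost surely wins none. Let $g'\to g$.

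(ii) The vector $\mu$ satisfies Definition 3.3. Any outcome has $F\le\mu$ by (i), and then $F=\mu$ by (1).

(iii) Entrants approaching $F$ from below win exactly $\{F>0\}$. Hence $0\le\Pi(F)\le\Pi(F;\{F>0\})\le0$. ∎

**Lemma B.2.** *A fairness rule is pairwise if and only if it is closed under $\wedge$ and $\vee$.*

*Proof.* Pairwise constraints are preserved by both operations, because each $\psi_{ik}$ is monotone. For the converse, define

$$
\psi_{ik}(t)=\sup\{f_k:\ f\in K,\ f_i\le t\}. \tag{4}
$$

This function is nondecreasing, and it is at least $t$ by (R1).

Suppose that $t_r\to t$ and $\liminf_r\psi_{ik}(t_r)\ge u$ for a finite $u\ge0$. Choose $f^r\in K$ with $f^r_i\le t_r$ and $\liminf_r f^r_k\ge u$. A limit point $f$ of $f^r\wedge u$ lies in $K$ and has $f_i\le t$ and $f_k=u$. This proves upper semicontinuity. Taking $t_r=t$ also shows that every finite $u\le\psi_{ik}(t)$ has such a *witness* $f$.

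For $t>0$, approximating witnesses from below gives left continuity. If $\psi_{ik}(t)$ is finite, approximating its witness from above gives $\psi_{ik}(t')>\psi_{ik}(t)$ for $t'>t$. So $\psi_{ik}$ has the required properties.

Members of $K$ clearly satisfy the constraints. Conversely, let $h$ satisfy them. For all $i,k$ there is $f^{ik}\in K$ with $f^{ik}_i\le h_i$ and $f^{ik}_k=h_k$, where we use a flat tariff if $i=k$. The tariff $\max_kf^{ik}$ is at least $h$ and equals $h_i$ in cell $i$. Thus $h=\min_i\max_kf^{ik}\in K$. ∎

**Lemma B.3.** *Let $K$ be a convex fairness rule, closed under $\wedge$, whose blocks are single cells. Then $K$ is the intersection of $[0,\infty)^{\mathcal Z}$ with half-spaces $\{f:a\cdot(f-f^0)\ge0\}$, each of which has the following properties:*

*(i) $f^0\in K$ and $f^0\gg0$;*

*(ii) if $a\cdot u>0$, then $f^0+\delta u\in K$ for all small $\delta>0$;*

*(iii) $a$ has exactly one positive entry.*

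*Proof.* No hyperplane $\{f_i=f_k\}$ contains the convex set $K$. So some $f\in K$ has distinct coordinates, and after adding $1$ they are positive. The $n$ tariffs $f\wedge f_i$ are linearly independent, and $0\in K$. Hence $K$ has nonempty interior.

A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). If such a point $f^0$ has $f^0_i=0$, its half-space is $\{f_i\ge0\}$. All other such points satisfy (i). At these points, the convex cone of feasible directions has closure $\{u:a\cdot u\ge0\}$. It therefore contains the open half-space, which gives (ii).

Large flat tariffs show that $\sum_ia_i\ge0$, so $a$ has a positive entry. Suppose that $a_i,a_k>0$ with $i\ne k$. Choose $z$ with $a\cdot z<0$. For large $R$ and then small $\delta$, both $f^0+\delta(z+Re_i)$ and $f^0+\delta(z+Re_k)$ lie in $K$. Their minimum $f^0+\delta z$ does not, a contradiction. ∎

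### B.2 Proposition 4.1 Proof

(i) Let $b=\max_i\mu_i$, and let $g^1=b,g^2,\dots$ be dense in $K$. Consider $m$ insurers choosing among $g^1,\dots,g^m$, together with a passive insurer that posts $b$. This finite symmetric game has a symmetric mixed equilibrium (Nash, 1951). Let $F^m\in K^\wedge\cap[0,b]^{\mathcal Z}$ be the premiums paid.

Posting $b$ never loses money. So all expected profits are nonnegative, $\mathbb E\Pi(F^m)\ge0$, and each active insurer earns at most $b/m$. Along a subsequence, $F^m$ converges in law to some $F$ with values in $K^\wedge$ that satisfies (1).

Let $\tilde F^m$ be the lowest quotes when insurer 1 is omitted. It differs from $F^m$ only if insurer 1 is strictly cheapest in some cell. By symmetry this has probability at most $n/m$, so $\tilde F^m$ has the same limit.

Fix $g=g^r$. If insurer 1 posts $g$, its expected share of cell $i$ lies between $\mathbb P(\tilde F^m_i>g_i)$ and $\mathbb P(\tilde F^m_i\ge g_i)$, and it earns at most $b/m$. The portmanteau theorem gives numbers $\theta_i$ with

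$$
\mathbb P(F_i>g_i)\le\theta_i\le\mathbb P(F_i\ge g_i),\qquad\sum_ip_i(g_i-\mu_i)\theta_i\le0.
$$

An arbitrary $g\in K$ is a limit of tariffs $g^r\gg g$, by (R2) and density. Along that sequence, both bounds on $\theta_i$ tend to $\mathbb P(F_i>g_i)$. This proves (2).

(ii) If $K$ is closed under $\wedge$, then $K^\wedge=K$ and (i) applies. Conversely, for strictly positive $f,g\in K$, apply Lemma B.1(ii) to the market $f\wedge g$.

(iii) Floors are preserved by $\wedge$. Conversely, merge each block into one cell and apply Lemma B.3. Each resulting half-space is a floor, and each equality within a block is a pair of floors. ∎

### B.3 Theorem 4.3 and Proposition 4.8 Proof

Steps 1–3 use the general profit curves of Proposition 4.8. The basic model is the case $\pi_i(t)=p_i(t-\mu_i)$ with any $b>\max_i\mu_i$.

**Step 1: constructing transfers.** We find $f^*\in K\cap[0,b]^{\mathcal Z}$ and numbers $\tau_{ik}\ge0$, for $i\ne k$, such that

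$$
\pi_i(f_i^*)=\sum_k\tau_{ik}-\sum_k\tau_{ki},\qquad\tau_{ik}>0\ \Longrightarrow\ f^*_k=\psi_{ik}(f^*_i). \tag{5}
$$

For $N\ge1$, define continuous functions on $[0,b]^{\mathcal Z}$ by

$$
\tau_{ik}^N(f)=N\,(f_k-\psi_{ik}(f_i))_+,\qquad H_i(f)=\pi_i(f_i)-\sum_k\tau^N_{ik}(f)+\sum_k\tau^N_{ki}(f).
$$

Since $\psi_{ik}(t)\ge t$, a positive transfer always goes to a cell with a strictly higher premium. Hence $H_i<0$ when $f_i=0$, and $H_i>0$ when $f_i=b$. By the Poincaré–Miranda theorem, $H$ has a zero $f^N$.

Sum the equations $H_l(f^N)=0$ over $\{l:f_l^N\le f_i^N\}$. No transfer enters this set, and every transfer from $i$ leaves it. So $\tau^N_{ik}(f^N)\le\sum_l\pi_l(b)$ for all $N$. Take a subsequence along which the premiums and transfers converge. The constraint violations are $O(1/N)$, so the limit $f^*$ lies in $K$. Both parts of (5) follow by continuity.

**Step 2: selection inequalities.** Call $A\subseteq\mathcal Z$ *absorbing* if no transfer leaves it. Summing (5) gives $\Pi(f^*)=0$ and

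$$
\Pi(f^*;A)\le0\le\Pi(f^*;\mathcal Z\setminus A)\qquad\text{for absorbing }A. \tag{6}
$$

Let $g\in K$. If $\tau_{ik}>0$ and $g_i<f_i^*$, then

$$
g_k\le\psi_{ik}(g_i)<\psi_{ik}(f^*_i)=f^*_k.
$$

So $\{g<f^*\}$ is absorbing. The same argument applies to $\{g\le f^*\}$. In particular,

$$
\Pi(g;\{g<f^*\})\le\Pi(f^*;\{g<f^*\})\le0,
$$

so $f^*$ is a competitive outcome.

Splitting ties equally gives the same profits as breaking them by a uniformly random ranking of the insurers. For each ranking, the cells lost by an insurer posting $f^*$ form a union of sets of the two kinds above. This union is absorbing, so (6) proves part (ii).

**Step 3: uniqueness.** Let $F$ be any outcome. It takes values in $K^\wedge=K$, and the entrant $b$ shows that $F\le b$.

For small $s>0$, apply Step 1 to the curves $\pi_i-sp_i$ and call the result $f^s$. Then $\Pi(f^s)=s$, and (6) gives

$$
\Pi(f^s;\{f^s<g\})\ge s\,p(\{f^s<g\})\qquad\text{for all }g\in K. \tag{7}
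$$

Take $g=F$, and apply (2) to the entrant $f^s$. This yields $F\le f^s$ almost surely.

In particular $f^*\le f^s$. The nonnegative numbers $\pi_i(f^s_i)-\pi_i(f^*_i)$ sum to $s$, so $f^s\to f^*$ as $s\downarrow0$. Hence $F\le f^*$, and (1) forces $F=f^*$. This proves part (i) and Proposition 4.8.

From now on we use the basic model, in which $f^s=f^*(\mu+s)$ is defined and satisfies (7) for all $s\ge0$.

**Step 4: dependence on the market.** Let $A=\{f^*(\nu)<f^*(\mu)\}$. It is absorbing for $f^*(\mu)$, and its complement is absorbing for $f^*(\nu)$. Subtracting the two instances of (6) gives

$$
\sum_{i\in A}p_i\,(f_i^*(\mu)-f_i^*(\nu))\le\sum_{i\in A}p_i(\mu_i-\nu_i). \tag{8}
$$

Adding the inequality with $\mu$ and $\nu$ exchanged proves (iv).

Inequality (8) holds equally for $A=\{f^*(\nu)\le f^*(\mu)\}$. If $\nu\gg\mu$, this set must be empty. So each $f^s_i$ is continuous and strictly increasing in $s$.

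Taking the flat rival $g=\min_i\mu_i$ in Step 2 gives $\Pi(f^*;\{f^*<g\})\ge0$. Every cell of that set makes a loss, so the set is empty. Thus $f^*\ge\min_i\mu_i$, and likewise $f^s\ge s$.

**Step 5: finitely many insurers.** If all insurers post $f^*$, each earns zero. A deviation to $g$ earns at most

$$
\left(1-\tfrac1m\right)\Pi(f^*;\{g<f^*\})+\tfrac1m\,\Pi(f^*;\{g\le f^*\})\le0.
$$

Now take a correlated equilibrium with bounded $F$, and denote the posted tariffs by $h^1,\dots,h^m$. Let $t$ be the least $s\ge0$ such that $F\le f^s$ almost surely. Suppose that $t>0$.

For all but countably many $s\in(0,t)$, we have $F_i\ne f_i^s$ for all $i$, almost surely. Fix such an $s$ and put $A=\{f^s<F\}$, so that $\mathbb E\,p(A)>0$. If insurer $j$ replaces $h^j$ by $h^j\wedge f^s\in K$, it wins all of $A$ at the premiums $f^s$, and nothing changes outside $A$. Summing the $m$ incentive constraints gives

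$$
m\,\mathbb E\Pi(f^s;A)\le\mathbb E\Pi(F;A)\le\mathbb E\Pi(f^s;A)+\max_i(f^t_i-f^s_i)\,\mathbb E\,p(A).
$$

Since $F\in K$, (7) now gives $(m-1)s\le\max_i(f_i^t-f_i^s)$. This fails as $s\uparrow t$. Hence $F\le f^*$.

Each insurer can secure a nonnegative profit with a high flat tariff. So $\mathbb E\Pi(F)\ge0$, and $F=f^*$. This proves (iii).

**Step 6: the loss function.** Let $K$ be a ratio band and $\Phi$ the Poisson loss, which is infinite unless the tariff is strictly positive. For $g\in K$ with $g\gg0$, put $r_i=\log(g_i/f_i^*)$. If $\tau_{ik}>0$, then $f^*_i=\alpha_{ik}f^*_k$ and $g_i\ge\alpha_{ik}g_k$, so $r_i\ge r_k$. Using $e^r-1\ge r$ and (5),

$$
\Phi(g)-\Phi(f^*)\ge\sum_ip_i(f^*_i-\mu_i)r_i=\sum_{i,k}\tau_{ik}(r_i-r_k)\ge0.
$$

The first inequality is strict unless $g=f^*$.

For additive bands, put $r=g-f^*$. Again $r_i\ge r_k$ when $\tau_{ik}>0$. The excess squared loss equals $\sum_ip_ir_i^2+2\sum_{i,k}\tau_{ik}(r_i-r_k)$, which is positive unless $r=0$. This proves (v). ∎

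### B.4 Theorem 4.2 Proof: Convex Rules

Theorem 4.3 shows that (a) implies (b)–(e). In this section $K$ is convex, and we prove (d)⇒(a) and (e)⇒(d).

The following lemma rules out randomization. In its application, $U$ is the margin on a subsidy payer, and the $V_k$ are the discounts given to the possible recipients.

**Lemma B.4.** *Let $r\ge2$ and $c_0,c_1,\dots,c_r>0$. There are no nonnegative random variables $U,V_1,\dots,V_r$ such that*

$$
U+\sum_{k=1}^rV_k\ge1\quad\text{and}\quad c_0U\ge\sum_{k=1}^rc_kV_k\qquad\text{almost surely,} \tag{9}
$$

*and such that, for all $u,v_1,\dots,v_r\ge0$ with $u+\sum_kv_k=1$,*

$$
c_0u\,\mathbb P(U>u)\le\sum_{k=1}^rc_kv_k\,\mathbb P(V_k\le v_k). \tag{10}
$$

*Proof.* Suppose that they exist. Relabel so that $c_1=\min_{k\ge1}c_k$, and put

$$
u^*=\frac{c_1}{c_0+c_1},\qquad v^*=1-u^*,\qquad w=c_0u^*=c_1v^*.
$$

By (9), $c_0U\ge c_1(1-U)$, so $U\ge u^*$. Define

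$$
T(\sigma)=\mathbb P(V_1>v^*-\sigma),\qquad L=\limsup_{\sigma\downarrow0}\frac{w\,T(\sigma)}{\sigma}\ge0.
$$

**Step 1: an upper bound on $L$.** Fix $k\ge2$ and $\sigma\in(0,v^*)$. In (10), take $u=u^*-\varepsilon$, $v_1=v^*-\sigma$ and $v_k=\sigma+\varepsilon$, with the other entries zero. Letting $\varepsilon\downarrow0$ gives

$$
w\le(w-c_1\sigma)(1-T(\sigma))+c_k\sigma\,\mathbb P(V_k\le\sigma).
$$

Rearranging, dividing by $\sigma$ and letting $\sigma\downarrow0$, we obtain

$$
L+c_1\le c_k\,\mathbb P(V_k=0)\qquad(k\ge2). \tag{11}
$$

Since $r\ge2$, $L$ is finite. Moreover, (11) gives $L+c_1<c_k$ for every $k\ge2$ with $\mathbb P(V_k>0)>0$. We may therefore choose a finite $\bar c$ with

$$
\bar c>L+c_1 \tag{12}
$$

and $\bar c\le c_k$ for all such $k$.

**Step 2: a lower bound on $L$.** By (9) and the choice of $\bar c$, almost surely

$$
c_0U\ge c_1V_1+\bar c\sum_{k\ge2}V_k\ge c_1V_1+\bar c\,(1-U-V_1).
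$$

Equivalently,

$$
v^*-V_1\le\lambda\,(U-u^*),\qquad\text{where }\lambda=\frac{c_0+\bar c}{\bar c-c_1}.
$$

So $\mathbb P(U\le u^*+\sigma)\le T(\lambda'\sigma)$ for every $\lambda'>\lambda$. Now take $u=u^*+\sigma$ and $v_1=v^*-\sigma$ in (10). This gives

$$
(w+c_0\sigma)(1-T(\lambda'\sigma))\le(w-c_1\sigma)(1-T(\sigma)),
$$

which rearranges to

$$
(c_0+c_1)\sigma+(w-c_1\sigma)T(\sigma)\le(w+c_0\sigma)T(\lambda'\sigma).
$$

Divide by $\sigma$, take the upper limit as $\sigma\downarrow0$, and let $\lambda'\downarrow\lambda$. We get $c_0+c_1+L\le\lambda L$. Since $\lambda-1=(c_0+c_1)/(\bar c-c_1)$, this says that $L\ge\bar c-c_1$, contradicting (12). ∎

**Proof of (d)⇒(a).** By Proposition 4.1(ii), $K$ is closed under $\wedge$. By Lemma B.2, it remains to prove closure under $\vee$.

We may merge each block into one cell and add its shares. Property (d) is preserved, because we can restrict to markets that are constant on blocks, and fair outcomes are constant on blocks.

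Take a half-space from Lemma B.3. Label the cell with the positive entry $0$, and normalize $a_0=1$. Let $1,\dots,r$ be the cells with negative entries, and write $a_k=-\beta_k$ for them. If $r\le1$, the half-space is closed under $\vee$. It therefore suffices to exclude $r\ge2$.

For small $\delta>0$, let $F^\delta$ be a fair and solvent outcome in the market $\mu^\delta=f^0-\delta e_0$. Lemma B.1(i) gives $F^\delta\le f^0$. Put

$$
U^\delta=\frac{F_0^\delta-\mu_0^\delta}{\delta},\qquad V_k^\delta=\frac{\beta_k(f_k^0-F_k^\delta)}{\delta},\qquad c_0=p_0,\qquad c_k=\frac{p_k}{\beta_k}.
$$

Then $U^\delta\le1$ and $V^\delta_k\ge0$. Fairness gives $a\cdot(F^\delta-f^0)\ge0$, which is the first inequality in (9). No cell other than $0$ has a positive margin, so solvency gives the second. Consequently, these variables are nonnegative and uniformly bounded. Along a sequence $\delta\downarrow0$, they converge in law to $(U,V_1,\dots,V_r)$ satisfying (9).

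Let $u,v_k\ge0$ with $u+\sum_kv_k>1$. By Lemma B.3(ii), for small $\delta$ the tariff

$$
g=f^0+\delta\Big((u-1)e_0-\sum_{k=1}^r\frac{v_k}{\beta_k}e_k\Big)
$$

lies in $K$. Its margin is $\delta u$ in cell $0$, $-\delta v_k/\beta_k$ in cell $k$, and zero elsewhere. Condition (2) for this entrant reads

$$
c_0u\,\mathbb P(U^\delta>u)\le\sum_kc_kv_k\,\mathbb P(V_k^\delta<v_k).
$$

The portmanteau theorem yields the inequality (10) at this $(u,v)$. Right continuity in $u$ extends it to $u+\sum_kv_k=1$. Lemma B.4 now excludes $r\ge2$. ∎

**Proof of (e)⇒(d).** Take a pure equilibrium $(f^1,\dots,f^m)$ with $F\in K$. Every insurer earns at least zero, since it can post a high flat tariff. It also earns at least $\Pi(F)$, since posting $(1-\varepsilon)F$ earns at least $\Pi((1-\varepsilon)F)$. The profits sum to $\Pi(F)$ and $m\ge2$, so all profits are zero.

If $g\in K$ and $g\ge\mu$, the deviations $g+\varepsilon$ now show that $F\le g$. In a market $\mu=f\wedge g$ with strictly positive $f,g\in K$, this forces $F=\mu$. Hence $K$ is closed under $\wedge$.

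Return to an arbitrary market. Let $g\in K$ differ from $F$ in every cell, and put $A=\{g<F\}$. The deviation $f^j\wedge g$ wins $A$ and changes nothing elsewhere. Summing over $j$ gives $m\Pi(g;A)\le\Pi(F;A)$. Replacing $g$ by $F+s(g-F)$ leaves $A$ unchanged, and letting $s\downarrow0$ gives $\Pi(F;A)\le0$.

For any $g\in K$ and small $\varepsilon>0$, the tariff $g+\varepsilon$ has no ties with $F$, and $\{g+\varepsilon<F\}=\{g<F\}$. Thus $\Pi(g;\{g<F\})\le\Pi(F;\{g<F\})\le0$. So $F$ is a fair and solvent competitive outcome. ∎

### B.5 Theorem 4.2 Proof: General Rules

**Proof of (c)⇒(a).** Let $f,g\in K$ be strictly positive.

In the market $\mu=f\vee g$, let $h$ be the tariff given by (c). Every cell of $\{h<f\}$ makes a loss, so this set is empty. The same holds for $g$. Hence $h\ge\mu$, and $\Pi(h)=0$ gives $\mu=h\in K$.

In the market $\mu=f\wedge g$, again let $h$ be given by (c). Rivals approaching $f$ from above give $\Pi(h;\{h\le f\})\ge0$, so $\Pi(h;\{f<h\})\le0$. Every cell of $\{f<h\}$ makes a profit, so this set is empty. The same holds for $g$, and therefore $\mu=h\in K$. Lemma B.2 now applies. ∎

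**Proof of (b)⇒(a).** By Proposition 4.1(ii), $K$ is closed under $\wedge$. Let $\Gamma(\mu)$ be the unique deterministic fair outcome. By Lemma B.1, it breaks even and is at most $\max_i\mu_i$, and $\Gamma(f)=f$ for strictly positive $f\in K$.

**Step 1: $\Gamma$ is continuous.** Let $\mu^r\to\mu$, and let $h$ be a subsequential limit of the bounded sequence $\Gamma(\mu^r)$. Then $h\in K$ and $\Pi(h)=0$.

Given $g\in K$, take $g'\gg g$ in $K$ close to $g$. It has no ties with $h$, and eventually $\{g'<\Gamma(\mu^r)\}=\{g<h\}$ along the subsequence. Passing to the limit in (2), and then letting $g'\to g$, gives $\Pi(g;\{g<h\})\le0$. By uniqueness, $h=\Gamma(\mu)$.

**Step 2: $\Gamma$ is constant along rays.** Let $h=\Gamma(\mu)\ne\mu$, and put $\mu^s=h+s(\mu-h)$. In the market $\mu^s$, the tariff $h$ breaks even, and an entrant $g$ earns

$$
\sum_{i\in\{g<h\}}p_i(g_i-h_i)+s\,\Pi(h;\{g<h\}), \tag{13}
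$$

where $\Pi$ refers to $\mu$. This expression is affine in $s$ and nonpositive at $s=0$ and $s=1$. So $\Gamma(\mu^s)=h$ for $s\in(0,1]$. We call this the segment property.

Let $S=\sup\{s\ge1:\mu^s\gg0,\ \Gamma(\mu^s)=h\}$. It is finite, because the nonzero vector $\mu-h$ has mean zero and hence a negative entry. We claim that $\nu=\mu^S$ has a zero entry.

Suppose not. Then $\Gamma(\nu)=h\ne\nu$ by continuity, so $\nu\notin K$. On a closed Euclidean ball of small radius $\rho$ about $\nu$, the map

$$
z\mapsto\nu+\rho\,\frac{\nu-\Gamma(z)}{|\nu-\Gamma(z)|}
$$

is therefore well defined and continuous. By Brouwer's theorem, it has a fixed point $z$. The point $\nu$ lies strictly between $\Gamma(z)$ and $z$, so the segment property gives $\Gamma(z)=\Gamma(\nu)=h$. Then $z=\mu^s$ for some $s>S$, a contradiction.

For a cell with $\nu_i=0$, we have $S=h_i/(h_i-\mu_i)\ge p_i\mu_i/\|h-\mu\|$. Letting $s\uparrow S$ in (13) gives $S\,\Pi(h;\{g<h\})\le\|h-g\|$ for all $g\in K$. Approximating a strictly positive $g\in K$ from below, we conclude that

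$$
\Pi(h;\{g\le h\})\le\frac{\|h-g\|\,\|h-\mu\|}{\min_ip_i\mu_i}. \tag{14}
$$

This also holds trivially when $h=\mu$.

**Step 3: maxima of nearby tariffs.** Fix a box $Q=[\ell,b]^{\mathcal Z}$ with $\ell>0$. Let $f,g\in K\cap Q$, and put $\mu=f\vee g$ and $h=\Gamma(\mu)$. Since $\Pi(h)=0$ and $\{h<\mu\}=\{h<f\}\cup\{h<g\}$,

$$
\tfrac12\|h-\mu\|=-\Pi(h;\{h<\mu\})\le\Pi(h;\{f\le h\})+\Pi(h;\{g\le h\}).
$$

By (14), the right side is at most

$$
\frac{\|\Gamma(\mu)-\Gamma(f)\|+\|\Gamma(\mu)-\Gamma(g)\|}{\ell\,\min_ip_i}\;\|h-\mu\|.
$$

The map $\Gamma$ is uniformly continuous on $Q$. So there is $\eta>0$, depending only on $Q$, such that the fraction is below $1/2$ whenever $\|f-g\|\le\eta$. In that case $h=\mu$, and so $f\vee g\in K$.

**Step 4: maxima of arbitrary tariffs.** Let $f,g\in K\cap Q$. Choose $\ell=t_0<\dots<t_N=b$ with gaps at most $\eta$, and put

$$
h^{r,s}=(f\wedge t_r)\vee(g\wedge t_s).
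$$

The tariffs $h^{r,0}=f\wedge t_r$ and $h^{0,s}=g\wedge t_s$ lie in $K$. Moreover,

$$
h^{r+1,s+1}=h^{r+1,s}\vee h^{r,s+1},
$$

and both tariffs on the right lie between $h^{r,s}$ and $h^{r,s}+\eta$. By Step 3 and induction, $f\vee g=h^{N,N}\in K$. Since $Q$ was arbitrary, Lemma B.2 completes the proof. ∎

### B.6 Proposition 4.4 Proof

By Lemma B.2, there are strictly positive $f^1,f^2\in K$ whose minimum or maximum $\mu$ is not in $K$. Let $\varepsilon$ be the supremum in the statement. Moving any $g\in K$ along the segment toward $h$ shows that $\Pi(h;\{g<h\})\le\varepsilon$.

If $\mu=f^1\wedge f^2$, then $\{\mu<h\}=\{f^1<h\}\cup\{f^2<h\}$, so $\|(h-\mu)_+\|\le2\varepsilon$. Hence

$$
\|h-\mu\|=2\|(h-\mu)_+\|-\Pi(h)\le4\varepsilon.
$$

If $\mu=f^1\vee f^2$, take $g=tf^j$ with $t\uparrow1$. This gives $\Pi(h;\{f^j\le h\})\le\varepsilon$, so $-\Pi(h;\{h<f^j\})\le\varepsilon-\Pi(h)$. Thus $\|(\mu-h)_+\|\le2\varepsilon-2\Pi(h)$, and

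$$
\|h-\mu\|=2\|(\mu-h)_+\|+\Pi(h)\le4\varepsilon.\qquad\blacksquare
$$

### B.7 Corollary 4.5 Proof

The displayed rules are pairwise. Conversely, let $K$ be pairwise, and represent it by the functions (4). By scale invariance and continuity, each $\psi_{ik}$ is either identically infinite or linear with slope at least one.

For cells in different classes it is infinite, because $K$ contains all tariffs that depend only on $x$. Within a class, relabeling shows that the slope is the same for all ordered pairs. Let $\alpha(x)$ be its reciprocal. ∎

### B.8 Proposition 4.6 Proof

If the actuarial premiums in class $x$ are compliant, they satisfy (5) with zero transfers.

Otherwise, every $M$ satisfies $\alpha M>\min_d\mu_d(x)$ or $M<\max_d\mu_d(x)$. So the left side of (3) minus the right side is strictly increasing in $M$. This difference is continuous, negative at $0$, and positive for large $M$. Hence $M$ exists and is unique.

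By (3), the surplus of the cells raised to $\alpha M$ equals the deficit of the cells lowered to $M$. Transferring the former to the latter gives (5). Steps 2 and 3 of Appendix B.3 then identify the tariff as $f^*$. Each class breaks even, so $\alpha M\le\bar\mu(x)\le M$.

The difference in (3) is nondecreasing in $\alpha$ for fixed $M$, and nonincreasing in $\alpha$ for fixed $\alpha M$. As $\alpha$ rises, $M$ therefore weakly falls and $\alpha M$ weakly rises. The intervals $[\alpha M,M]$ are nested and end at the point $\bar\mu(x)$. This proves monotonicity.

Finally, let $0<\alpha<1$, and let $\hat f$ minimize squared error over the convex cone $K$. The vector $w_i=p_i(\hat f_i-\mu_i)$ satisfies $w\cdot g\ge0$ for all $g\in K$. Taking $g$ to be the indicator of a class shows that $\hat f$ is solvent in each class, so $\hat f$ is $\alpha$-FISP. If $\mu\notin K$, then $w\ne0$. The flat tariff $1$ is interior to $K$, so $\Pi(\hat f)=w\cdot1>0$. By Lemma B.1(iii), $\hat f$ is not a competitive outcome. ∎

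### B.9 Corollary 4.7 Proof

(i) Fix a cell $i$. Quote $\mu_i$ there, and quote $R$ to the other cells of its group. Quote the resulting group mean to every cell of every other group. For large $R$, this tariff lies in $K$ and is at least $\mu$. The minimum of these $n$ tariffs is $\mu$, so Lemma B.1(ii) applies.

(ii) Every member of $K^\wedge$ is constant on blocks. Together with Proposition 4.1(i), this proves sufficiency.

For necessity, let $\Delta(f)$ be the difference between the means of $f$ in two given groups. By Lemma B.1(ii), $\Delta$ vanishes on every finite minimum of strictly positive members of $K$.

Take strictly positive $f^1,\dots,f^r\in K$ and $t_1,\dots,t_r>0$. Put $s=\min_jt_j$ and $h=\min_j(s/t_j)f^j$. Under either assumption on $K$, each $(s/t_j)f^j$ lies in $K$. For small $\varepsilon>0$,

$$
\frac{h\wedge(s+\varepsilon)-h\wedge s}{\varepsilon}=\mathbf 1\{f^1>t_1,\dots,f^r>t_r\}.
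$$

So the two groups give the same probability to every set of this form. These sets are closed under intersection and generate the partition into blocks. Hence every block has the same probability in all groups. ∎
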